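# Sharp Semismoothness of Eigenvalues of Schrödinger Operators and Its Application to Inverse Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Sun proved that the eigenvalues of symmetric matrices are strongly semismooth, and used this to establish quadratic convergence of Newton's method for inverse eigenvalue problems (IEPs). We determine how much of this survives for the operators $-\Delta+V$ on $\mathbb R^d$, with $V$ bounded and supported in a fixed ball. The min–max eigenvalues are always semismooth in $V$, but they are strongly semismooth everywhere if and only if $d=1$ or $d\ge7$. Failure occurs only at the bottom of the essential spectrum. We characterize the potentials at which it occurs and find the exact order of the linearization error at each of them. As an application, we obtain the worst-case rate of Newton's method for IEPs when the inverse Jacobians stay bounded. In $\mathbb R^3$ the order is exactly $4/3$. In $\mathbb R^2$ and $\mathbb R^4$ the convergence is superlinear but need not have any order above one.

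**Keywords:** Schrödinger operators, eigenvalues, semismoothness, Newton's method, inverse eigenvalue problems, zero-energy resonances

**AMS subject classifications:** 47A55, 49J52, 65F18, 65H10, 81Q15

## 1 Introduction

Strong semismoothness explains why Newton's method can converge quadratically on equations that involve multiple eigenvalues. Sun and Sun [12, Theorem 4.8] proved that the eigenvalues of a real symmetric matrix have this property everywhere. They deduced quadratic convergence for IEPs whose iterates have distinct eigenvalues and bounded inverse Jacobians [12, Theorem 5.5]. Many matrix IEPs are discretizations of problems for differential operators, so it is natural to ask how far these results extend. In this paper we settle the question for Schrödinger operators with compactly supported potentials.

Let $B$ be the open unit ball of $\mathbb R^d$. Let $\mathcal V=L^\infty(B)$, with functions real and extended by zero, and put $H(V)=-\Delta+V$ on $L^2(\mathbb R^d)$. The essential spectrum is $[0,\infty)$, and there are finitely many negative eigenvalues. Let
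$$\lambda_1(V)\le\lambda_2(V)\le\cdots\le0$$
be the min–max values. Thus $\lambda_k(V)$ is the $k$th negative eigenvalue if there is one, and zero otherwise.

As for matrices, $\lambda_k$ is 1-Lipschitz. By Ky Fan's principle it is a difference of concave functions, and hence directionally differentiable. With $\partial$ denoting Clarke's generalized gradient, define
$$\sigma_V(r)=\sup\big\{|\lambda_k(V+W)-\lambda_k(V)-G(W)| :\ k\ge1,\ \|W\|\le r,\ G\in\partial\lambda_k(V+W)\big\}.$$
The eigenvalues are *semismooth* at $V$ if $\sigma_V(r)=o(r)$, and *strongly semismooth* at $V$ if $\sigma_V(r)=O(r^2)$.

A two by two model shows what can go wrong. Let $\lambda=-E<0$ be determined by
$$\det\begin{bmatrix}m(E)&t\\ t&E\end{bmatrix}=0 .$$
If $m(E)=E$, this describes an ordinary double eigenvalue, and $\lambda=-|t|$ is strongly semismooth. In $\mathbb R^3$, however, a zero-energy solution that decays like $1/|x|$ contributes $m(E)=\sqrt E$. Then $\lambda=-|t|^{4/3}$, which is not strongly semismooth. Can this happen for a potential, can anything worse happen, and can Newton's method meet this behavior at every step?

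We shall prove that $\sigma_V(r)=O(\omega_d(r))$ for every $V\in\mathcal V$, where $\omega_d$ is given below, and that for $2\le d\le6$ this order is attained.

| $d$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $\omega_d(r)$ | $r^2$ | $r\lvert\log r\rvert^{-3/2}$ | $r^{4/3}$ | $r\lvert\log r\rvert^{-3/2}$ | $r^{3/2}$ | $r^2\lvert\log r\rvert$ | $r^2$ |

More precisely, Theorem 4.3 gives the order of $\sigma_V(r)+r^2$ at each potential. For $2\le d\le 6$, Theorem 5.2 constructs affine IEPs with prescribed eigenvalues zero and bounded inverse Jacobians on which Newton's method has exactly the rate $\omega_d$, from an open set of starting points.

The closest work in spectral theory is that of Klaus and Simon [7], who determined how an eigenvalue of $-\Delta+tV$ is absorbed into the continuous spectrum. Their expansions already point to the orders $r|\log r|^{-2}$, $r^{3/2}$ and $r^2|\log r|$ that appear in Theorem 4.3. Christiansen, Datchev and Griffin [2] obtained finer asymptotics for one-parameter families in the plane. The classification of zero-energy solutions by their decay is standard; see Jensen and Kato [5]. The mechanism in the model above, an off-diagonal coupling of a threshold eigenvalue to a resonance, was studied for solvable two-channel Hamiltonians by Cacciapuoti, Carlone and Figari [1].

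These perturbation results follow one curve of operators. Semismoothness requires estimates of eigenvalues and their gradients that are uniform over all perturbations, whatever their sign and whatever the multiplicities. To our knowledge, the uniform estimates, the matching lower bounds at every potential, and the exact Newton rates are new.

Section 2 collects basic facts, and Section 3 reduces the eigenvalue problem to the ball. The classification is proved in Section 4 and applied to Newton's method in Section 5. Section 6 lists some open questions.

We use the following notation.

- $\|\cdot\|$ is the norm of $\mathcal V$, of $X:=H^1(B)$, or of $X^*$, according to the argument. Euclidean norms and the norm of $L^2(\partial B)$ are written $|\cdot|$.
- $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on $d$, $V$ and other fixed data. Estimates are asserted for sufficiently small $r$, $E$ and $t$.
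- Bilinear forms on $X$ are identified with operators $X\to X^*$. The *negative index* of a form is the largest dimension of a subspace on which it is negative definite.

## 2 Some Basic Facts

### 2.1 Generalized Gradients of Eigenvalues

Recall from [3] that $G\in\partial f(W)$ means $G(U)\le f^\circ(W;U)$ for all $U$, where
$$f^\circ(W;U)=\limsup_{W'\to W,\ \tau\downarrow0}\frac{f(W'+\tau U)-f(W')}{\tau}.$$
We use the following facts from first-order perturbation theory [6, Chapter VII]. If $\lambda_k(V)<0$, then $\lambda_k'(V;U)=\int U\psi^2$ for some real $L^2$-normalized eigenfunction $\psi$. If $k$ is the least index of that eigenvalue, the derivative is the minimum of $\int U\psi^2$ over all such $\psi$. A simple negative eigenvalue is a smooth function of $V$.

Fix $V$. For a normalized eigenfunction $\psi$ belonging to $\lambda_k(V+W)<0$, define the *residual*
$$R=\lambda_k(V+W)-\lambda_k(V)-\int W\psi^2 .$$
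Let $\rho(r)$ be the supremum of $|R|$ over all such $k,W,\psi$ with $\|W\|\le r$, or zero if there are none.

**Lemma 2.1** *For small $r$ the following hold.*

(a) $\sigma_V(r)\le\rho(2r)$.

(b) *If $\|W\|\le r$ and $k$ is the least index of the eigenvalue $\lambda_k(V+W)<0$, then $|R|\le\sigma_V(r)$.*

(c) *If $\lambda_k(V)<0$ and $\|W\|\le r$, then $R=O(r^2)$.*

**Proof.** Put $f(W)=\lambda_k(V+W)-\lambda_k(V)$.

(a) Let $g(s)=f(sW')$ be differentiable at $s>0$, with $\|sW'\|\le2r$. We claim that $|g(s)-sg'(s)|\le\rho(2r)$. If $\lambda_k(V+sW')<0$, the expression is a residual. Otherwise $\lambda_k(V)=0$, because $r$ is small, and $g$ attains its maximum $0$ at $s$. The expression then vanishes.

Since $f$ is Lipschitz, the direction $\pm W$ in the definition of $f^\circ(W;\pm W)$ may be replaced by $\pm W'$. Integrating $g'$ between $1$ and $1\pm\tau$ gives $f^\circ(W;\pm W)\le\pm f(W)+\rho(2r)$ for $\|W\|\le r$. This proves (a).

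(b) For all $U$ we have $\int U\psi^2\le-f'(W;-U)\le f^\circ(W;U)$. Hence $\psi^2\in\partial f(W)$.

(c) Let $A=H(V)-\lambda_k(V)$, and let $\kappa>0$ be the distance from zero to the rest of its spectrum. Then $R=\langle\psi,A\psi\rangle$, $\|A\psi\|_{L^2}\le2r$ and $|A|\le A^2/\kappa$. Thus $|R|\le4r^2/\kappa$. $\square$

Part (c) is the operator form of the theorem of Sun and Sun. It leaves only the indices with $\lambda_k(V)=0$.

### 2.2 The Exterior Problem

For $d\ge2$, label the spherical harmonics of degree $l$ by $\nu=l+d/2-1$. Let $\gamma_\nu u$ be the corresponding component of the trace of $u\in X$. For $d=1$ there is only the label $\nu=1/2$, and $\gamma_{1/2}u$ is the whole trace. Sums over $\nu$ run over the labels of the given dimension.

Let $E>0$ and let $Y$ be a harmonic with label $\nu$. The decaying solution of $(-\Delta+E)\psi=0$ outside $B$ with trace $Y$ is
$$\psi(x)=|x|^{1-d/2}\frac{K_\nu(\sqrt E|x|)}{K_\nu(\sqrt E)}\,Y(x/|x|),\tag{1}$$
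where $K_\nu$ is the modified Bessel function. It minimizes $\int_{|x|>1}(|\nabla\psi|^2+E\psi^2)$ among functions with that trace. By Green's formula, the minimum is $(\nu+d/2-1+m_\nu(E))|Y|^2$, where
$$m_\nu(E)=\sqrt E\,K_{\nu-1}(\sqrt E)/K_\nu(\sqrt E)>0 .$$
Differentiating the minimum in $E$ gives $\int_{|x|>1}\psi^2=m_\nu'(E)|Y|^2$. In particular $m_\nu'>0$. Put
$$\delta_\nu=m_\nu-Em_\nu',\qquad L=\log(1/E).$$

**Lemma 2.2** *As $E\downarrow0$, the following orders hold in the sense of $\asymp$.*

| $\nu$ | $m_\nu$ | $m_\nu'$ | $\delta_\nu$ |
|---|---|---|---|
| $0$ | $1/L$ | $1/(EL^2)$ | $1/L$ |
| $1/2$ | $E^{1/2}$ | $E^{-1/2}$ | $E^{1/2}$ |
| $1$ | $EL$ | $L$ | $E$ |
| $3/2$ | $E$ | $1$ | $E^{3/2}$ |
| $2$ | $E$ | $1$ | $E^2L$ |

*For $\nu\ge3/2$ we have $m_\nu\le E$, $m_\nu'\le1$ and $m_\nu/E\to1/(2\nu-2)$. For $\nu\ge5/2$ we have $0<\delta_\nu\le E^2$.*

**Proof.** Standard formulas for $K_\nu$ [8, Chapter 10] give $m_{1/2}=\sqrt E$, $m_0\sim2/L$ and $m_0'=(m_0^2-E)/(2E)$. For $\nu\ge1$, the three-term recurrence gives the first identity below, and differentiation gives the second:
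$$m_\nu=\frac{E}{2\nu-2+m_{\nu-1}},\qquad \delta_\nu=m_\nu^2\,m_{\nu-1}' .$$
All the assertions follow successively from these identities and $m_\nu'=(m_\nu-\delta_\nu)/E$. $\square$

## 3 Reduction to the Ball

Define bounded symmetric forms on $X$ by
$$T(u,v)=\int_B(\nabla u\cdot\nabla v+Vuv)+\sum_\nu(\nu+d/2-1)\langle\gamma_\nu u,\gamma_\nu v\rangle,$$
$$N_E(u,v)=E\int_Buv+\sum_\nu m_\nu(E)\langle\gamma_\nu u,\gamma_\nu v\rangle,\qquad W(u,v)=\int_BWuv .$$
The form $N_E$ is positive, and $\|N_E\|\to0$ as $E\downarrow0$.

Every function in $H^1(\mathbb R^d)$ is the sum of the extension (1) of its restriction to $B$ and a function that vanishes on $B$. These summands are orthogonal for the form of $H(V+W)+E$, which is positive on the second. Consequently, the number of eigenvalues of $H(V+W)$ below $-E$ is the negative index of $T+N_E+W$. The eigenfunctions with eigenvalue $-E$ are the extensions of the nonzero solutions of
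$$(T+N_E+W)u=0 .\tag{2}$$

Write $a_\nu=|\gamma_\nu u|$. The squared $L^2(\mathbb R^d)$ norm of the extension is
$$M(u)=\int_Bu^2+\sum_\nu m_\nu'a_\nu^2 .$$
If $\lambda_k(V)=0$ and $\lambda_k(V+W)=-E$, then $E\le\|W\|$. Testing (2) with $u$ gives
$$R=-E-\frac{W(u,u)}{M(u)}=\frac{T(u,u)+\sum_\nu\delta_\nu a_\nu^2}{M(u)} .\tag{3}$$

The form $T$ is a compact perturbation of a coercive form. Hence $Z=\ker T$ is finite dimensional, and $T$ is boundedly invertible as a form on $Z^\perp$. Each $z\in Z$ extends by $\sum_\nu|x|^{1-d/2-\nu}\gamma_\nu z$ to a solution of $H(V)z=0$ on $\mathbb R^d$. By unique continuation for bounded potentials [10, Section XIII.13], a nonzero solution vanishes on no open set. In particular its trace is nonzero.

**Definition 3.1** The *decay index* of a nonzero $z\in Z$ is the least $\nu$ with $\gamma_\nu z\ne0$. The set of all decay indices is $I(V)$.

The extension of $z$ is square integrable exactly when its decay index exceeds $1$. Otherwise it is called a resonance. Zero is an eigenvalue of $H(V)$ if and only if $I(V)$ contains a number greater than $1$.

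The proof in [12] rests on the upper Lipschitz continuity of eigenvectors. The next lemma shows that this property survives inside $B$ in every dimension.

**Lemma 3.2** *Let $0<E\le r$ and $\|W\|\le r$, with $r$ small. Suppose that $u$ solves (2) and $\|u\|=1$. Write $u=z+y$ with $z\in Z$ and $y\in Z^\perp$. Then*
$$\|y\|+\sum_{\nu\le1}m_\nu a_\nu\lesssim r,\qquad M(u)\gtrsim1 .\tag{4}$$

**Proof.** Write $\Gamma=(\gamma_\nu)_{\nu\le1}$ in orthonormal coordinates, and let $D$ be the diagonal matrix with the corresponding entries $m_\nu(E)$. By (2) and Lemma 2.2,
$$Ty+\Gamma^*D\Gamma u=O(r).$$
Hence $\|y\|\lesssim r+|D\Gamma u|$. Testing with $Z$ gives $|\Pi D\Gamma u|\lesssim r$, where $\Pi$ is the orthogonal projection onto $\Gamma Z$.

We use a bound of Stewart [11] and Todd [13]: $|D\zeta|\lesssim|\Pi D\zeta|$, uniformly over $\zeta\in\Gamma Z$ and positive diagonal $D$. If it failed, unit vectors $D_j\zeta_j$ would converge to some $g\perp\Gamma Z$. For large $j$, $\zeta_j$ would have the sign of $g$ in every coordinate where $g\neq 0$. Then $\langle g,\zeta_j\rangle>0$, a contradiction.

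Applying this bound to $\zeta=\Gamma z$ gives $|D\Gamma u|\lesssim r+\|D\|\|y\|$. Since $\|D\|\to0$, the first estimate follows. The second holds because $\|z\|\to1$ and all norms on $Z$ are equivalent. $\square$

Since $T(u,u)=T(y,y)=O(r^2)$, formula (3) becomes
$$R=\sum_{\nu\le2}\frac{\delta_\nu a_\nu^2}{M(u)}+O(r^2).\tag{5}$$
The terms of this sum are nonnegative and do not depend on the normalization of $u$.

## 4 Sharp Semismoothness of Eigenvalues

For $\nu\in I(V)$, define $\theta_\nu(r)$ by the following table. A dash marks an impossible case.

| $\nu$ | zero is not an eigenvalue of $H(V)$ | zero is an eigenvalue of $H(V)$ |
|---|---|---|
| $0$ | $r^2$ | $r^2\lvert\log r\rvert$ |
| $1/2$ | $r^2$ | $r^{4/3}$ |
| $1$ | $r\lvert\log r\rvert^{-2}$ | $r\lvert\log r\rvert^{-3/2}$ |
| $3/2$ | – | $r^{3/2}$ |
| $2$ | – | $r^2\lvert\log r\rvert$ |
| $>2$ | – | $r^2$ |

**Lemma 4.1** $\sigma_V(r)\lesssim r^2+\sum_{\nu\in I(V)}\theta_\nu(r)$.

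**Proof.** By Lemma 2.1 it suffices to bound the sum in (5), with $\|u\|=1$.

Let $\nu\le2$ and $\nu\notin I(V)$. On $Z$, the map $\gamma_\nu$ vanishes wherever all $\gamma_\mu$ with $\mu<\nu$ vanish. By (4), therefore, $a_\nu\lesssim r+\sum_{\mu<\nu}a_\mu$. Also $\delta_\nu\lesssim\delta_\mu$ for $\mu<\nu$. By induction we need only consider the terms with $\nu\in I(V)$.

For $\nu=3/2$ and $\nu=2$, the term is $O(\delta_\nu(E))=O(\theta_\nu(r))$. For $\nu\le1$, the inequality $M(u)\ge m_\nu'a_\nu^2$ and (4) give
$$\frac{\delta_\nu a_\nu^2}{M(u)}\lesssim\min\Big\{\frac{\delta_\nu}{m_\nu'},\ \frac{r^2\delta_\nu}{m_\nu^2}\Big\}\asymp
\begin{cases}\min\{EL,\ r^2L\},&\nu=0,\\ \min\{E,\ r^2E^{-1/2}\},&\nu=1/2,\\ \min\{E/L,\ r^2/(EL^2)\},&\nu=1.\end{cases}\tag{6}$$
Comparing $E$ with $r^2$ shows that the first minimum is $O(r^2|\log r|)$. The second is at most $r^{4/3}$. The third is at most the geometric mean $rL^{-3/2}$, and $L\ge|\log r|$. This proves the lemma when zero is an eigenvalue.

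Suppose that zero is not an eigenvalue. If $Z=0$, then (4) shows that no $u$ exists. Otherwise let $\nu=\max I(V)\le1$. The map $(\gamma_\mu)_{\mu\le\nu}$ is injective on $Z$, so $a_\mu\gtrsim1$ for some $\mu\le\nu$. By (4), $m_\nu\lesssim m_\mu\lesssim r$. For $\nu=0,1/2,1$ this says, respectively,
$$L\gtrsim1/r,\qquad E\lesssim r^2,\qquad EL\lesssim r .$$
In each case $\delta_\nu/m_\nu'\lesssim\theta_\nu(r)$. The set $I(V)$ has a second element only if it equals $\{0,1\}$. By (6), the additional term is then $O(r^2|\log r|)=O(\theta_1(r))$. $\square$

For the lower bound we choose the eigenvalue and the eigenfunction first, and then solve for the perturbation.

**Lemma 4.2** *If $\nu\in I(V)$ and $\theta_\nu(r)$ is not $r^2$, then $\sigma_V(r)\gtrsim\theta_\nu(r)$.*

**Proof.** Take $s\in Z$ with decay index $\nu$. There are two cases.

- *Case A: $\nu>1$, or $\nu=1$ and zero is not an eigenvalue.* Put $\alpha=1$ and $z_E=z_0=s$.
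- *Case B: $\nu\le1$ and zero is an eigenvalue.* Take $z_0\in Z$ with decay index greater than $1$. Put $\alpha=m_\nu'(E)^{-1/2}$ and $z_E=z_0+\alpha s$.

Let $h=\alpha m_\nu(E)$. In both cases Lemma 2.2 gives $z_E\to z_0$, $E\lesssim h=o(\alpha)$, $\alpha^2m_\nu'\gtrsim1$ and $\|N_Ez_E\|\lesssim h$.

Elements of $Z$ are continuous in $B$. Choose a ball $B'$ with closure in $B$ on which $|z_0|\gtrsim1$, and let $\chi$ be its indicator function. The map
$$Z^\perp\times Z\to X^*,\qquad (y,\zeta)\mapsto Ty+\chi\zeta,$$
is Fredholm of index zero. If $(y,\zeta)$ is in its kernel, testing with $\zeta$ gives $\zeta=0$ on $B'$. Unique continuation gives $\zeta=0$, and then $y=0$. So the map is an isomorphism. For small $E$ we can therefore solve
$$(T+N_E)y+\chi\zeta=-N_Ez_E,\qquad \|y\|+\|\zeta\|\lesssim h .$$

In $B$ we have $(-\Delta+V+E)y=-\chi\zeta-Ez_E$. The interior supremum estimate [4, Theorem 8.17] gives $\sup_{B'}|y|\lesssim h$. Hence $u=z_E+y$ satisfies $|u|\gtrsim1$ on $B'$. Define $W=\zeta/u$ on $B'$ and $W=0$ elsewhere. Then $u$ solves (2), and $\|W\|\lesssim h$.

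Put $r=Ch$, with $C$ fixed so that $E\le r$ and $\|W\|\le r$. As $E$ varies, $r$ takes every small positive value. Let $k$ be the least index with $\lambda_k(V+W)=-E$. Then $|\lambda_k(V)|\le2r$, so $\lambda_k(V)=0$ and (5) applies.

We have $a_\nu\asymp\alpha$, and we claim that $M(u)\lesssim\alpha^2m_\nu'$. The integral over $B$ and the labels $\mu>1$ contribute $O(1)$. For $\nu\le\mu\le1$ we have $a_\mu\lesssim\alpha$ and $m_\mu'\lesssim m_\nu'$. A label $\mu<\nu$ exists only if $\nu\ge1$. In that case $a_\mu\lesssim h\lesssim EL$ and $m_\mu'\lesssim1/E$, so it contributes $o(1)$. This proves the claim.

By Lemma 2.1(b) and (5),
$$\sigma_V(r)+r^2\gtrsim\delta_\nu/m_\nu' .$$
The orders are as follows.

| case | A, $\nu=1$ | A, $\nu=3/2$ | A, $\nu=2$ | B, $\nu=0$ | B, $\nu=1/2$ | B, $\nu=1$ |
|---|---|---|---|---|---|---|
| $r$ | $EL$ | $E$ | $E$ | $E^{1/2}$ | $E^{3/4}$ | $EL^{1/2}$ |
| $\delta_\nu/m_\nu'$ | $E/L$ | $E^{3/2}$ | $E^2L$ | $EL$ | $E$ | $E/L$ |

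In each column $\delta_\nu/m_\nu'\asymp\theta_\nu(r)$ and $r^2=o(\theta_\nu(r))$. $\square$

The two lemmas give the main theorem of this section.

**Theorem 4.3** *For every $d\ge1$ and every $V\in\mathcal V$,*
$$\sigma_V(r)+r^2\asymp r^2+\sum_{\nu\in I(V)}\theta_\nu(r)\qquad(r\downarrow0).$$
*In particular, the eigenvalues are semismooth at $V$. They are strongly semismooth at $V$ if and only if $\theta_\nu(r)=r^2$ for every $\nu\in I(V)$.*

For example, $\gamma_{1/2}$ has rank one when $d=3$. Thus $\sigma_V(r)\asymp r^{4/3}$ in $\mathbb R^3$ whenever there is a resonance and $\dim Z\ge2$.

We next construct potentials of the worst type.

**Lemma 4.4** (a) *For $d=5,6$ there is a $V\in\mathcal V$ such that $T\ge0$ and $Z$ is spanned by a nonzero radial function.*

(b) *Let $(\nu,\bar\nu)=(1,2)$ for $d=2,4$, and $(\nu,\bar\nu)=(1/2,5/2)$ for $d=3$. There are a radial $V\in\mathcal V$ and nonzero radial functions $f,g$ such that $Z=\{fY+g\bar Y\}$, where $Y$ and $\bar Y$ range over the harmonics with labels $\nu$ and $\bar\nu$. Moreover, every quadratic form on $Z$ equals $W(z,z)$ for some $W\in\mathcal V$.*

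**Proof.** For radial $V$, restrict $T$ to radial multiples of a fixed harmonic with label $\mu$. Let $\Lambda_{\mu,j}(V)$ be the $j$th eigenvalue of this form relative to $L^2(B)$. These Sturm–Liouville eigenvalues are simple and depend smoothly on $V$. The gradient of each is proportional to the square of its radial eigenfunction. That function behaves like a nonzero multiple of $|x|^l$ at the origin, where $l$ is the degree of the harmonic.

Comparison of the angular and boundary terms of $T$ gives
$$\Lambda_{\bar\mu,1}\ge\Lambda_{\mu,1}+\bar\mu^2-\mu^2\qquad(\bar\mu>\mu).\tag{7}$$
Adding a constant on $B$ to $V$ shifts all these eigenvalues by that constant. Hence (a) holds with $V=-\Lambda_{d/2-1,1}(0)$ on $B$.

For (b), first take $V=0$. For $\mu>0$ the boundary condition gives $\Lambda_{\mu,i}(0)=j_{\mu-1,i}^2$, where $j_{\mu-1,i}$ is the $i$th positive zero of the Bessel function $J_{\mu-1}$. Since $j_{1,1}<4<j_{0,2}$ and $j_{3/2,1}<3\pi/2=j_{-1/2,2}$, we have $\Lambda_{\bar\nu,1}(0)<\Lambda_{\nu,2}(0)$.

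Next let $V$ be a large constant on the shell $1/3<|x|<2/3$. On the two remaining pieces of $B$, choose constant values so that the two problems with label $\nu$ and Dirichlet conditions on the shell have the same lowest eigenvalue. As the value on the shell tends to infinity, monotone convergence of forms gives $\Lambda_{\nu,2}-\Lambda_{\nu,1}\to0$. By (7), eventually $\Lambda_{\bar\nu,1}>\Lambda_{\nu,2}$.

The intermediate value theorem and a constant shift now give a radial $V$ with $\Lambda_{\bar\nu,1}=\Lambda_{\nu,2}=0$. Only finitely many $\Lambda_{\mu,j}$ vanish, at most one for each label. Their gradients are linearly independent, because they vanish to different orders at the origin. By the implicit function theorem, a small radial perturbation keeps our two eigenvalues at zero and moves the others away. This gives the stated $Z$, of dimension $4,6,5$ for $d=2,3,4$.

The functions $f^2,fg,g^2$ are independent for the same reason. The spans of the angular products $YY'$, $Y\bar Y$ and $\bar Y\bar Y'$ have dimensions
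$$(3,4,3),\qquad(1,5,15),\qquad(1,4,10)$$
for $d=2,3,4$. To see the entry $15$, note that the span is rotation invariant and that the Legendre polynomials satisfy $P_2^2=\frac{18}{35}P_4+\frac27P_2+\frac15$. The other entries follow by multiplying trigonometric or linear functions.

The totals $10,21,15$ equal the numbers of unordered pairs, with repetition, from a basis of $Z$. So the products of basis elements are linearly independent, and their integrals against $W$ can be prescribed freely. $\square$

**Corollary 4.5** *For every $V\in\mathcal V$, $\sigma_V(r)\lesssim\omega_d(r)$. For $2\le d\le6$ there is a $V$ with $\sigma_V(r)\asymp\omega_d(r)$. Hence the eigenvalues are strongly semismooth on all of $\mathcal V$ if and only if $d=1$ or $d\ge7$.*

**Proof.** For $d=1$ the only label is $1/2$, so zero is never an eigenvalue. For $d\ge2$ the labels are $d/2-1,d/2,\dots$. Apply Theorem 4.3 and Lemma 4.4. $\square$

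Some localization of the perturbations is necessary. Let $\lambda_1(W)<0$, with normalized eigenfunction $\psi$, and put $W_\varepsilon(x)=\varepsilon^2W(\varepsilon x)$. The residual at $V=0$ is $\varepsilon^2\int|\nabla\psi|^2$, a fixed multiple of $\|W_\varepsilon\|_\infty$. On all of $L^\infty(\mathbb R^d)$, even the $o(r)$ estimate fails.

## 5 Newton's Method for Inverse Eigenvalue Problems

Let $c\mapsto V(c)$ map $\mathbb R^n$ into $\mathcal V$ and have a locally Lipschitz derivative. Given indices $k_1<\dots<k_n$ and numbers $\lambda_i^*\le0$, the IEP is to solve
$$F(c)=0,\qquad F_i(c)=\lambda_{k_i}(V(c))-\lambda_i^* .$$
The generalized Newton method is
$$c^{j+1}=c^j-J_j^{-1}F(c^j),\tag{8}$$
where the $i$th row of $J_j$ is $G_i\circ V'(c^j)$ for some $G_i\in\partial\lambda_{k_i}(V(c^j))$.

**Theorem 5.1** *Let $F(c^*)=0$ and $K>0$. There is a neighborhood of $c^*$ such that every sequence (8) that starts in it and satisfies $\|J_j^{-1}\|\le K$ for all $j$ converges to $c^*$, with*
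$$|c^{j+1}-c^*|\lesssim\omega_d(|c^j-c^*|).$$

**Proof.** We follow the argument of Qi and Sun [9]. Apply Corollary 4.5 at $V(c^*)$ to
$$W=V(c^j)-V(c^*)=V'(c^j)(c^j-c^*)+O(|c^j-c^*|^2).$$
It gives $|F(c^j)-J_j(c^j-c^*)|\lesssim\omega_d(|c^j-c^*|)$. Multiplication by $J_j^{-1}$ gives the estimate, and convergence follows from $\omega_d(r)=o(r)$. $\square$

A large residual at some points does not by itself slow the iteration, since the iterates may avoid those points. For $d\le4$, the following construction makes the iterates alternate between two thin cusps on which the residual has the largest possible order.

**Theorem 5.2** *Let $2\le d\le6$, with $n=2$ if $d\le4$ and $n=1$ otherwise. There is an IEP with $V(c)$ affine, all $\lambda_i^*=0$ and $F(0)=0$, such that zero is an eigenvalue of $H(V(0))$ of multiplicity at least $n$. There is also an open set $S$, with $0$ in its closure, that has the following properties.*

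(i) *On $S$, the eigenvalues in $F$ are negative and simple, and $F'(c)^{-1}$ is uniformly bounded.*

(ii) *From every $c^0\in S$, the iterates (8) remain in $S$, converge to $0$, and satisfy*
$$|c^{j+1}|\asymp\omega_d(|c^j|).$$

*For $d\le4$, the solution $0$ is isolated.*

**Proof.** For $d=5,6$, take $V$ from Lemma 4.4(a) and put $F(c)=\lambda_1(V-c\mathbf 1_B)$. For small $c>0$, the Lipschitz bound and the Rayleigh quotient of the zero eigenfunction give $E=-F(c)\asymp c$. The lowest eigenvalue is simple. By Lemma 3.2, $a_{d/2-1}\asymp1$, $M(u)\asymp1$ and $-F'(c)\asymp1$. By (5), $R\asymp\omega_d(c)$. The next iterate is $-R/F'(c)$, so a small interval $S=(0,t_0)$ has the required properties.

Now let $d\le4$.

*Step 1: the problem.* Take $V,\nu,\bar\nu$ from Lemma 4.4(b), and write $m=m_\nu$. Using orthogonal harmonics, choose a basis of $Z$ consisting of

- $s_1$, and also $s_2$ if $d=2$, with label $\nu$ and orthonormal traces;
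- $\varphi_1,\varphi_2,\dots$, with label $\bar\nu$, whose extensions are orthonormal in $L^2(\mathbb R^d)$.

This basis is orthogonal for $N_E$. Since $\int_1^\infty x^{1-2\bar\nu}dx=1/(2\bar\nu-2)$, Lemma 2.2 gives
$$N_E(s_i,s_i)\sim m(E),\qquad N_E(\varphi_i,\varphi_i)\sim E .$$
Write $z=\sum\alpha_is_i+\sum\beta_i\varphi_i$, and choose $W_1,W_2\in\mathcal V$ with
$$W_1(z,z)=-2\alpha_1\beta_1-\beta_2^2,\qquad W_2(z,z)=-2\alpha_1\beta_2-\beta_1^2 .\tag{9}$$
Let $q$ be the number of negative eigenvalues of $H(V)$. It equals the negative index of $T$, because $N_E$ is positive and tends to zero. Put
$$W=c_1W_1+c_2W_2,\qquad F(c)=\big(\lambda_{q+1}(V+W),\ \lambda_{q+2}(V+W)\big).$$

For small $E$ and $c$, the form $T+N_E+W$ is uniformly invertible on $Z^\perp$ and has negative index $q$ there. Its Schur complement on $Z$ is
$$\Sigma_E(z)=N_E(z,z)+W(z,z)+O(\|(N_E+W)z\|^2).\tag{10}$$
The number of eigenvalues below $-E$ is $q$ plus the negative index of $\Sigma_E$. The null vectors of $\Sigma_E$ are the $Z$-components of the solutions of (2).

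For $c\ne0$, the form $W$ on $Z$ has a nonzero cross term in $\alpha_1$ and no $\alpha_1^2$ term. It is therefore indefinite. By compactness and homogeneity, $W(z,z)\le-|c|/C$ for some unit vector $z$. For small $c\neq 0$ and sufficiently small $E$, (10) gives $\Sigma_E(z)<0$, so $F_1(c)<0$. Thus the solution $0$ is isolated.

*Step 2: the eigenvalues.* Define $e=e(t)$ by $e\,m(e)=t^2$, and put $\ell=|\log t|$. Define $\eta(t)$ by the table below, and put $\xi=\eta(t)/m(t)$. The entries for $e$ and $\xi$ are orders.

| | $e$ | $\eta$ | $\xi$ |
|---|---|---|---|
| $d=3$ | $t^{4/3}$ | $t^{7/5}$ | $t^{9/10}$ |
| $d=2,4$ | $t\ell^{-1/2}$ | $t\ell^{-1}$ | $\ell^{-2}$ |

Let
$$S=\{(t,\tau),\ (\tau,t):\ 0<t<t_0,\ |\tau|<\eta(t)\}.$$
By the symmetry of (9), it suffices to treat $c=(t,\tau)$. All estimates below are uniform in $\tau$.

For $e/2\le E\le2t$, put $\tilde\alpha=\sqrt{m(E)}\,\alpha$ and $\tilde\beta=\sqrt E\,\beta$. We have
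$$\|(N_E+W)z\|\lesssim(m(E)+t)|\alpha|+t|\beta|,\qquad t^2+|\tau|=o(E),\qquad E=o(m(E)).$$
Hence (10) becomes
$$\Sigma_E=|\tilde\alpha|^2+|\tilde\beta|^2-2\vartheta\,\tilde\alpha_1\tilde\beta_1-\frac tE\,\tilde\beta_2^2+o(|\tilde\alpha|^2+|\tilde\beta|^2),\qquad \vartheta=\frac t{\sqrt{Em(E)}} .\tag{11}$$
The main part has eigenvalues $1\pm\vartheta$, $1-t/E$ and $1$. Since $m$ increases, $\vartheta\le1/\sqrt2$ for $E\ge2e$, and $\vartheta\ge\sqrt2$ for $E=e/2$.

At $E=2t,\ t/2,\ 2e,\ e/2$, the form $\Sigma_E$ is therefore nonsingular with negative index $0,1,1,2$, respectively. It follows that
$$-2t<F_1(c)<-t/2,\qquad -2e<F_2(c)<-e/2,$$
and that both eigenvalues are simple.

*Step 3: the eigenfunctions.* At $E=-F_2(c)$, all eigenvalues of the main part of (11) except $1-\vartheta$ are bounded away from zero. So the null vector of $\Sigma_E$ approaches the direction in which $\tilde\alpha_1=\tilde\beta_1$ and the other coordinates vanish. With the normalization $\beta_1=1$,
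$$z\to\varphi_1,\qquad |\alpha|^2\sim E/m(E).$$
At $E=-F_1(c)$ the exceptional eigenvalue is $1-t/E$. With the normalization $\beta_2=1$,
$$z\to\varphi_2,\qquad |\alpha|^2=o(E/m(E)).$$

In both cases Lemma 3.2 gives $u=z+O(t)$. Thus $a_\nu=|\alpha|+O(t)$, and $a_\mu=O(t)$ for $\mu\ne\nu,\bar\nu$. Since $Em'\le m$, $m_\mu'\lesssim1/E$ and $t^2=o(E)$, we obtain $M(u)\asymp1$. By (5), the corresponding component of $(R_1,R_2)=F(c)-F'(c)c$ is
$$R_i=\delta_\nu(E)\,a_\nu^2/M(u)+O(t^2\ell).\tag{12}$$
For the second eigenvalue $t=o(|\alpha|)$, so
$$R_2\asymp\delta_\nu(e)\,e/m(e)\asymp\omega_d(t).$$

For the first eigenvalue we need a sharper bound on $\alpha$. Here $E\asymp t$. Testing (2) with the $s_i$ and with $\varphi_1$ gives
$$m(E)|\alpha|\lesssim t|\beta_1|+|\tau|+t\,m(E),\qquad E|\beta_1|\lesssim t|\alpha|+|\tau||\beta_1|+t^2 .$$
The second inequality yields $|\beta_1|\lesssim|\alpha|+t$. Since $t=o(m(E))$ and $t=o(\xi)$, the first then yields $|\alpha|+|\beta_1|\lesssim\xi$. By (12),
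$$|R_1|\lesssim\delta_\nu(t)\xi^2+t^2\ell=o(\omega_d(t)).$$

*Step 4: the Newton step.* Each row of $F'(c)$ equals $(W_1(u,u),W_2(u,u))/M(u)$ for the corresponding $u$. By (9) and Step 3,
$$-F'(c)=\begin{bmatrix}p_1&O(\xi)\\ o(1)&p_2\end{bmatrix},\qquad p_1\asymp p_2\asymp1 .$$
This proves (i). The next iterate is $c^+=-F'(c)^{-1}(R_1,R_2)^T$. Hence $c_2^+$ is positive, $c_2^+\asymp\omega_d(t)$, and
$$|c_1^+|\lesssim|R_1|+\xi\,\omega_d(t)\lesssim\begin{cases}t^2\ell,&d=3,\\ t\ell^{-7/2},&d=2,4.\end{cases}$$
On the other hand, $\eta(c_2^+)\asymp t^{28/15}$ for $d=3$, and $\eta(c_2^+)\asymp t\ell^{-5/2}$ for $d=2,4$. For small $t_0$ we therefore have $|c_1^+|<\eta(c_2^+)$ and $0<c_2^+<t/2$. Thus $c^+$ lies in the other cusp of $S$, and (ii) follows by induction. $\square$

These examples satisfy the analogues of the hypotheses of [12, Theorem 5.5]: smooth data, simple eigenvalues at the iterates, and bounded inverse Jacobians. Yet for $d=3$ the order of convergence is exactly $4/3$.

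For $d=2,4$, the numbers $x_j=\log(1/|c^j|)$ satisfy $x_{j+1}=x_j+\frac32\log x_j+O(1)$. Reaching accuracy $\varepsilon$ therefore takes
$$\Big(\frac23+o(1)\Big)\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$
steps, compared with $O(\log\log(1/\varepsilon))$ under quadratic convergence.

## 6 Summary and Open Questions

For bounded potentials supported in a fixed ball, the theorem of Sun and Sun extends without loss precisely in dimensions $d=1$ and $d\ge7$. In the other dimensions, the loss at each potential is determined by the decay of its zero-energy solutions. The worst loss can occur at every step of Newton's method.

We leave three questions open. First, which decay of $V$ and $W$ at infinity can replace compact support in Theorem 4.3? Second, how many Newton steps does a matrix discretization spend in the slow regime, as a function of the size of its computational domain? Third, can a modified Newton method recover quadratic convergence without knowing $I(V)$ at the solution?
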